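# How Much Does Greedy Mirror Descent Explore? The Exact Regret Exponent in Concave Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy MD-CURL solves online concave utility reinforcement learning (CURL) by running mirror descent in the empirical model, with no confidence sets and no exploration bonus. For a completely unknown probability kernel, its known regret bound over $T$ episodes of length $N$ is of order $T^{(4N+1)/(4N+2)}$. We show that its optimally tuned worst-case regret is
$$\tilde\Theta\big(T^{(2N-3)/(3N-4)}\big),$$
and we also determine the exact power of the number of actions. The exponent equals $1/2$ for $N=2$ and stays below $2/3$ for every $N$. The upper bound holds against adaptive adversaries. It comes from a negative regret term created by the algorithm's mixing step. The lower bound uses one fixed convex objective and holds for all data-dependent schedules of learning and mixing rates. Finally, we show that letting the mixing rate depend on the state gives regret $\tilde O(\sqrt T)$ for every fixed episode length.

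## 1 Introduction

In online CURL, a learner plays policies $\pi^1,\dots,\pi^T$ in an episodic Markov decision process (MDP) with kernel $p$, and wants to control the regret
$$R_T:=\sum_{t=1}^T F^t(\mu^{\pi^t,p})-\min_\pi\sum_{t=1}^T F^t(\mu^{\pi,p}),\qquad F^t(\mu):=\sum_{n=1}^N f^t_n(\mu_n).\tag{1}$$
Here $\mu^{\pi,p}$ is the sequence of state-action distributions induced by $\pi$, and the $f_n^t$ are convex. We write $X$ and $A$ for the numbers of states and actions, and $H:=N-1$ for the number of transitions that the policy controls.

Moreno et al. (2024) introduced Greedy MD-CURL for this problem. After each episode, it mixes the current policy with the uniform one and takes a mirror descent step as if the empirical kernel were correct. Their main analysis assumes that the dynamics are known up to an observed noise, so that no exploration is needed. The mixing step is there to bound the gradient of the regularizer.

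They also report that the algorithm works in experiments where nothing is known about the kernel. For that case they use mixing as a floor on the action probabilities and obtain regret $\tilde O(T^{(4N+1)/(4N+2)})$. This leaves a natural question: *how much does the algorithm really explore?*

**Contribution 1:** We determine the worst-case regret of the unmodified algorithm. Up to a factor $O(N^{7/2}X\log(NXAT))$, it is
$$B:=A^{\frac{H^2}{3H-1}}\;T^{\frac{2H-1}{3H-1}}.\tag{2}$$
Theorem 4.3 attains this rate with constant parameters. Theorem 5.1 shows that no schedule of parameters does better, even for an objective that is fixed and known in advance.

| Exponent of $T$ | $N=2$ | $N=3$ | $N=4$ | $N\to\infty$ |
|---|---|---|---|---|
| Moreno et al. (2024), upper bound | $9/10$ | $13/14$ | $17/18$ | $1$ |
| This paper, upper and lower bound | $1/2$ | $3/5$ | $5/8$ | $2/3$ |

**Contribution 2:** We give two ways to reach $\sqrt T$ regret. If the model is noisy, the unmodified algorithm does so with polynomial constants (Proposition 4.4). In an arbitrary MDP, it suffices to mix more at the states that the current policy rarely reaches (Theorem 6.1). As far as the dependence on $T$ is concerned, this answers the question of Moreno et al. (2024) of whether a variant of their algorithm can be optimal with less knowledge of the dynamics. Our bounds for arbitrary MDPs are exponential in $N$. For the unmodified algorithm, Theorem 5.1 shows that this is necessary.

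## 2 Related Work

CURL was studied by Hazan et al. (2019) in connection with entropy maximization. With adversarial objectives and an unknown kernel, Rosenberg and Mansour (2019) obtain $\sqrt T$ regret by optimizing over confidence sets. Moreno et al. (2025) keep a closed-form update and obtain $\tilde O(N^3X^{3/2}\sqrt{AT})$. They add bonuses to cancel the model error along the comparator's trajectories. We quantify how much of that error the mixing step already cancels. For linear losses, Li and Tsuchiya (2026) attain the minimax rate.

Undirected exploration can need exponentially many episodes in $N$ (Osband et al., 2016). Dann et al. (2022) analyze $\varepsilon$-greedy for fixed rewards. Their worst-case guarantee involves $(A/\varepsilon)$ raised to the episode length, so its exponent of $T$ tends to one. Cesa-Bianchi et al. (2017) study the failures of Boltzmann exploration in bandits. We know of no earlier tight rate for undirected exploration in CURL.

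Several of our tools come from elsewhere. Mixing with the uniform distribution is the fixed-share step of Herbster and Warmuth (1998); see also Cesa-Bianchi et al. (2012). We relate it to inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which Foster et al. (2021) extend to MDPs using policy covers. Cancelling errors with negative terms proportional to inverse probabilities is an idea of Agarwal et al. (2017), developed by Lee et al. (2020). Those authors produce such terms with a log-barrier and increasing learning rates. Our regret decomposition follows the policy optimization analyses of Cai et al. (2020) and Shani et al. (2020).

## 3 General Problem Formulation

Let $N\ge2$ and $A\ge2$. An episode starts from $(x_0,a_0)\sim\mu_0$, with $\mu_0$ known. For $n\in[N]$, the agent moves to $x_n\sim p_n(\cdot|x_{n-1},a_{n-1})$ and draws $a_n\sim\pi_n(\cdot|x_n)$. We write $y=(x,a)$ for a state-action pair, $\mu_n^\pi:=\mu_n^{\pi,p}$ for the law of $y_n$, and $\mu^t:=\mu^{\pi^t}$. State marginals are denoted by $\rho$. The marginal $\rho_1$ does not depend on the policy.

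The learner observes one trajectory per episode and knows nothing about $p$. We use the estimator that Moreno et al. (2024) use in this setting. The row $\hat p^t_{n+1}(\cdot|y)$ is the empirical law of the successors of $y$ at step $n$ in episodes $1,\dots,t-1$. It is zero if there are none.

Estimated distributions may therefore have mass below one, so we take each $f_n^t$ to be convex on sub-probability vectors. It is revealed after episode $t$, together with a subgradient map satisfying $\|\nabla f_n^t\|_\infty\le1$. Every convex function on the simplex that is $1$-Lipschitz for $\|\cdot\|_1$ has such an extension, namely $u\mapsto\min_\mu f(\mu)+\|u-\mu\|_1$. The objectives may be chosen adaptively. Note that $R_T\le2NT$.

> **Algorithm 1: Greedy MD-CURL** (Moreno et al., 2024)
>
> Let $\pi^1$ be uniform. For $t=1,\dots,T$:
>
> 1. Play $\pi^t$, observe the trajectory and $F^t$, and compute $\hat p^{t+1}$.
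> 2. Set $\hat\mu^t:=\mu^{\pi^t,\hat p^t}$ and $r^t_n:=-\nabla f_n^t(\hat\mu_n^t)$.
> 3. Mix: $\tilde\pi^t_n(a|x):=(1-\alpha)\pi_n^t(a|x)+\alpha/A$.
> 4. For $n=N,\dots,1$, omitting the sum over $x'$ when $n=N$, compute
> $$Q^t_n(y):=r_n^t(y)+\sum_{x'}\hat p^{t+1}_{n+1}(x'|y)V^t_{n+1}(x'),\qquad V_n^t(x):=\frac1\tau\log\sum_a\tilde\pi^t_n(a|x)e^{\tau Q^t_n(x,a)},$$
> $$\pi_n^{t+1}(a|x):=\tilde\pi_n^t(a|x)\,e^{\tau(Q_n^t(x,a)-V_n^t(x))}.$$

Step 4 is the closed form of the mirror descent step. Since $V^t_n(x)$ lies between the extreme values of $Q^t_n(x,\cdot)$, both are bounded by $N$ in absolute value.

For $\delta\in(0,1)$ we use the notation
$$L:=\log\frac{3NX^2AT}{\delta},\qquad b:=32XL,\qquad D:=A^H,\qquad\vartheta:=(D/T)^{\frac H{3H-1}}.$$
Thus $B=\vartheta T$ and $D=T\vartheta^{(3H-1)/H}$. Also $L\ge1+\log(AT)$.

## 4 Mixing as exploration

### 4.1 Learning the model

For $0\le n\le H$, define
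$$W_n^t(y):=1+\sum_{s\le t}\mu_n^s(y),\qquad\varepsilon_n^t(y):=\max_{s\in\{t,t+1\}}\|\hat p^s_{n+1}(\cdot|y)-p_{n+1}(\cdot|y)\|_1,$$
$$d_n^t(y):=\sum_{x'}\big(\hat p^t_{n+1}(x'|y)-2p_{n+1}(x'|y)\big)_+ .$$
Set $\varepsilon_N^t:=0$. The quantity $d^t_n$ is needed only in Section 6.

**Lemma 4.1.** *With probability at least $1-\delta$, for all $t\in[T]$, $0\le n\le H$ and $y$,*
$$\varepsilon_n^t(y)^2\le b/W_n^t(y)\qquad\text{and}\qquad d_n^t(y)\le b/W_n^t(y).$$

*Proof.* See Appendix A.

We call this event $\mathcal E$. Comparing sums with integrals, and using Cauchy–Schwarz over $y$, gives on $\mathcal E$
$$\sum_t\frac{\mu_n^t(y)}{W_n^t(y)}\le L,\qquad\sum_t\langle\mu_n^t,\varepsilon_n^t\rangle\le2\sqrt{bXAT}.\tag{3}$$
So the model error along the learner's own trajectories is small. The difficulty is the error along the comparator's trajectories.

### 4.2 A negative regret term

Fix one state, freeze $Q$, and put $\beta:=\alpha/\tau$. A fixed point of steps 3 and 4 satisfies
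$$\pi(a)=\frac{\alpha/A}{e^{\tau(V-Q(a))}-1+\alpha}\approx\frac1{A\,\big(1+(V-Q(a))/\beta\big)}.$$
This is inverse gap weighting. Its scale $\beta$ is much larger than the floor $\alpha$. The next proposition turns this observation into an inequality that holds for changing objectives. For use in Section 6, it allows a rate $\alpha^t_n(x)$ in step 3.

**Proposition 4.2.** *Let $\tau\le1/(4N)$ and $0\le\alpha_n^t(x)\le\bar\alpha\le1/2$. Define*
$$G_n^t(x,a):=\min\Big\{1,\frac{\alpha_n^t(x)}{2A\pi_n^t(a|x)}\Big\},\qquad R^0:=\frac{N\log A}\tau+\frac{\tau N^3T}2+34N^2X\sqrt{LAT}.$$
*On $\mathcal E$, there is a deterministic policy $\pi$ such that*
$$R_T\le R^0+2\bar\alpha N^2T+\sum_{t=1}^T\sum_{n=1}^N\Big\langle\mu_n^\pi,\;N\varepsilon_n^t+\frac{2\alpha_n^t-G_n^t}\tau\Big\rangle.$$

*Proof.* See Appendix B.1.

The term $-G^t_n/\tau$ is large and negative when the learner neglects the comparator's actions. That is also when it fails to collect the samples that would reduce $\varepsilon^t_n$.

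### 4.3 Regret analysis

**Theorem 4.3.** *Let $T\ge A^H$, $\tau=1/(4NB)$ and $\alpha=\min\{1/2,\sqrt NXL/T\}$. In every MDP and against every adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le52\,N^{5/2}XL\;A^{\frac{H^2}{3H-1}}\,T^{\frac{2H-1}{3H-1}}.$$

*Proof.* See Appendix B.2.

The exponent reflects a mismatch. Mixing pays for the *sum* of the inverse action probabilities along a trajectory, whereas the sampling rate is governed by their *product*. The mismatch disappears when the environment brings the agent to every state.

**Proposition 4.4.** *Suppose $p_n(x'|y)\ge\kappa/X$ for some $\kappa>0$ and all $n\in[H]$, $x'$, $y$. Let $\tau=1/(4N\sqrt T)$ and $\alpha=\min\{1/2,XL\sqrt{A/\kappa}/(2T)\}$. With probability at least $1-\delta$,*
$$R_T\le53\,N^2XL\sqrt{AT/\kappa}.$$

*Proof.* See Appendix B.3.

For constant $\kappa$, this is smaller than the bound of Moreno et al. (2025) by a factor $N\sqrt X$, up to logarithms. Their bound needs no assumption on $p$.

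## 5 A matching lower bound

A *schedule* is any rule that selects, from the observed history, the values $\tau_n^t>0$ and $\alpha_n^t\in[0,1]$ used at step $n$ of the update after episode $t$. It may be randomized and may depend on the instance. The same values are used at all states.

**Theorem 5.1.** *For all $N\ge2$, $A\ge2$ and $T\ge A^H$, there are an MDP with $20$ states and a fixed objective $F$ on which Algorithm 1, under every schedule, satisfies*
$$\mathbb E[R_T]\ge\frac{10^{-8}}H\;A^{\frac{H^2}{3H-1}}\,T^{\frac{2H-1}{3H-1}}.$$

### 5.1 Environment

Set
$$q:=\frac{\vartheta^{1/H}}{8H},\qquad s:=\vartheta^{-\frac{H-1}H}\ge1,\qquad\zeta:=\frac1{20000\,s},\qquad K:=\lceil144s^2\rceil.$$
The actions are $0,\dots,A-1$. The states are a lock $\mathsf L$, a comparison state $\mathsf C$, a waiting state $\mathsf W$, a sink $\mathsf S$, and sixteen outcomes $\mathcal Z:=\{\pm\mathbf e_1,\dots,\pm\mathbf e_8\}\subset\mathbb R^8$. The initial pair is $(\mathsf W,0)$, and the transitions are as follows.

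- The state $x_1$ is $\mathsf L$ with probability $q$, $\mathsf C$ with probability $(1-q)/H$, and $\mathsf W$ otherwise.
- At steps $1\le n<H$, the state $\mathsf W$ leads to $\mathsf C$ with probability $1/(H-n)$ and to $\mathsf W$ otherwise.
- The pair $(\mathsf L,1)$ leads to $\mathsf L$ at steps $1\le n<H$. At step $H$ it leads to a uniform element of $\mathcal Z$, and we then say that the lock is *opened*.
- All other pairs lead to $\mathsf S$.

Under every policy, $\rho_n(\mathsf C)=(1-q)/H$ for all $n\in[H]$. The objective is
$$f_n(\mu_n):=\Big(\sum_{x\in\{\mathsf L,\mathsf C\}}\sum_{a\ne0}\mu_n(x,a)-q\Big)_+\quad(n\in[H]),$$
$$f_N(\mu_N):=\tfrac12\big(|v|-\zeta\rho_N(\mathcal Z)\big),\qquad v:=\sum_{z\in\mathcal Z}\rho_N(z)\,z,$$
where $|\cdot|$ is the Euclidean norm. We use $\mathbf e_1$ as the subgradient of $|\cdot|$ at $0$. All subgradients are bounded by $1$.

The first $H$ terms allow a budget $q$ of nonzero actions at each step. The optimal policy spends the whole budget in the lock. The last term rewards opening the lock, provided that its outcomes are balanced.

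### 5.2 Regret analysis

Draw in advance the i.i.d. outcomes of the successive openings, and let $S_k$ be the sum of the first $k$. The true outcomes are balanced. Since a random walk in $\mathbb Z^8$ is transient, they can nevertheless look unbalanced at *every* sample size up to $K$.

**Lemma 5.2.** *The event $\mathcal G:=\{S_1=\mathbf e_1\text{ and }|S_k|>4\zeta k\text{ for all }k\in[K]\}$ has probability at least $1/64$.*

*Proof.* See Appendix C.1.

While the lock looks unattractive, the algorithm cannot favor it over the comparison state. Let $\mathcal C_t$ be the event that, for all $n\in[H]$,
$$\pi_n^t(0|\mathsf L)\ge\pi_n^t(0|\mathsf C)\qquad\text{and}\qquad\pi_n^t(1|\mathsf L)=\min_a\pi_n^t(a|\mathsf L).$$

**Lemma 5.3.** *If $\mathcal G$ and $\mathcal C_t$ hold, and the lock is opened at most $K$ times in episodes $1,\dots,t$, then $\mathcal C_{t+1}$ holds.*

*Proof.* See Appendix C.2.

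*Proof of Theorem 5.1.* Let
$$o_t:=\prod_{n\le H}\pi_n^t(1|\mathsf L),\qquad m_t:=\max_{n\le H}\big(1-\pi_n^t(0|\mathsf C)\big).$$
Given the past, the lock is opened in episode $t$ with probability $qo_t$. Under the true kernel $v=0$, so the optimal value is $-\zeta q/2$. The regret $g_t$ of episode $t$ therefore satisfies
$$g_t\ge\Big(\frac{m_t}{2H}-q\Big)_++\frac{\zeta q}2(1-o_t)\ge0.\tag{4}$$

On $\mathcal C_t$ we have $\pi_n^t(1|\mathsf L)\le\min\{1/A,m_t/(A-1)\}$, so $o_t\le\min\{1,2m_t\}^H/D$. If $m_t\le4Hq$, this is at most $\vartheta/D$. Otherwise (4) gives $g_t\ge m_t/(4H)$, and then $o_t\le2m_t/D\le8Hg_t/D$. Hence, on $\mathcal C_t$,
$$o_t\le(\vartheta+8Hg_t)/D.\tag{5}$$

We may assume $\mathbb E[R_T]\le B$, since otherwise we are done. Let $Y$ count the episodes $t$ in which $\mathcal C_t$ holds and the lock is opened. The event $\mathcal C_t$ is determined before episode $t$, so (5) gives
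$$\mathbb E[Y]\le\frac qD\big(\vartheta T+8H\,\mathbb E[R_T]\big)\le\frac{9HqB}D=\frac{9s^2}8\le\frac K{128}.$$
By Markov's inequality and Lemma 5.2, the event $\mathcal G\cap\{Y\le K\}$ has probability at least $1/128$.

On this event every $\mathcal C_t$ holds. Indeed, $\mathcal C_1$ holds. If $\mathcal C_1,\dots,\mathcal C_t$ hold, then all openings so far are counted in $Y$, and Lemma 5.3 applies. Thus $o_t\le1/2$ for all $t$, and (4) gives
$$R_T\ge\frac{\zeta qT}4=\frac B{640000\,H}.$$
Since $R_T\ge0$ always and $128\cdot640000<10^8$, the theorem follows. ∎

**Remark 5.4.** The lower bound is not specific to the entropic update. For $A=2$, consider any rule
$$\pi_n^{t+1}(1|x)=\Phi_n^t\big(\pi_n^t(1|x),\,Q_n^t(x,1)-Q_n^t(x,0)\big),$$
where $\Phi_n^t$ takes values in $(0,1)$, is nondecreasing in both arguments, and has $\Phi_n^t(1/2,0)=1/2$. By (12) in Appendix C.2, such a rule preserves $\pi_n^t(1|\mathsf L)\le\pi_n^t(1|\mathsf C)\le1/2$, so the same proof applies. This covers state-by-state mirror descent with the Tsallis or log-barrier regularizer.

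## 6 Square-root regret through state-dependent mixing

In Section 5, the learner cannot explore at the rare state $\mathsf L$ without paying for the same exploration at the common state $\mathsf C$. Removing this one constraint is enough to obtain the optimal exponent. Let $\hat\rho^t$ be the state marginal of $\hat\mu^t$, which step 2 already computes. In step 3, use
$$\alpha_n^t(x):=\min\Big\{\frac12,\;\frac{c_n}{T\hat\rho_n^t(x)+\sqrt T}\Big\},\qquad c_n:=N(32XA)^{N-n}.\tag{6}$$
The algorithm still mixes with the uniform policy, still uses the empirical kernel without bonuses, and has the same order of computational cost.

**Theorem 6.1.** *Let $\tau=T^{-1/2}$ and use the rates (6). In every MDP and against every adversary, with probability at least $1-\delta$,*
$$R_T\le3N^3X(32XA)^NL^2\sqrt T.$$

*Proof.* See Appendix D. The negative term at step $n$ pays for the extra mixing at step $n+1$.

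## 7 Conclusion and future works

With an unknown kernel, the best achievable regret exponent of Greedy MD-CURL is $(2N-3)/(3N-4)$. The mixing step supplies the exploration behind the upper bound. The use of the same rates at all states is what keeps the exponent above $1/2$ when $N\ge3$.

Our hard objective is not smooth, and we do not know the exponent for fixed smooth objectives. The constant in Theorem 6.1 is not optimized. It would be interesting to know whether uniform mixing at state-dependent rates can achieve regret of order $\sqrt{A^HT}$, up to polynomial factors in $N$ and $X$.

## Appendix A. Proof of Lemma 4.1: concentration results

For each $(n,y)$, draw in advance the i.i.d. sequence of its successors. Each of the following statements fails with probability at most $e^{-L}$.

1. *For given $(n,y,k)$, the empirical law of the first $k$ successors has squared $L_1$ error at most $2(X+L)/k\le4XL/k$.* By Weissman et al. (2003), the error exceeds $u$ with probability at most $2^Xe^{-ku^2/2}$.

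2. *For given $(n,y,k,x')$, the state $x'$ occurs at most $2kp_{n+1}(x'|y)+L$ times among these successors.* A binomial variable $J$ has $\mathbb E[e^J]\le e^{2\mathbb E[J]}$, and Markov's inequality applies.

3. *For given $(n,y)$ and all $t$, the number $k_t$ of visits before episode $t$ is at least $\frac12\sum_{s<t}\mu_n^s(y)-L$.* As in Dann et al. (2017), the process $\exp(\frac12\sum_{s<t}\mu_n^s(y)-k_t)$ is a supermartingale, and Ville's inequality applies.

There are at most $3NX^2AT$ such statements, so all hold with probability at least $1-\delta$.

Write $W=W_n^t(y)$. If $W\ge8L$, then $k_{t+1}\ge k_t\ge W/2-1-L\ge W/4$. This gives $\varepsilon_n^t(y)^2\le16XL/W$ and $d_n^t(y)\le4XL/W$. If $W<8L$, both quantities are at most $4\le b/W$. ∎

## Appendix B. Proofs of Section 4: upper bounds

### B.1 Proof of Proposition 4.2

**Step 1: linearization.** Let $P_n$ and $\hat P_n$ be the transition matrices on state-action pairs induced by $\pi^t$ under $p$ and $\hat p^t$. Then
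$$\mu_n^t-\hat\mu_n^t=\mu_{n-1}^t(P_n-\hat P_n)+(\mu_{n-1}^t-\hat\mu_{n-1}^t)\hat P_n.$$
Since $\hat P_n$ is substochastic, $\|\mu_n^t-\hat\mu_n^t\|_1\le\sum_{i<n}\langle\mu_i^t,\varepsilon_i^t\rangle$. By the Lipschitz property and convexity, every policy $\pi$ satisfies
$$F^t(\mu^t)-F^t(\mu^\pi)\le\langle r^t,\mu^\pi-\mu^t\rangle+2N\sum_{i=0}^H\langle\mu_i^t,\varepsilon_i^t\rangle.\tag{7}$$
The linear function $\sum_t\langle r^t,\mu^\pi\rangle$ is maximized by a deterministic policy, which we now call $\pi$. The rest of the argument is pathwise, so $\pi$ may depend on the whole run.

**Step 2: value difference.** For any policy $\sigma$, the recursion defining $Q^t$ gives
$$\sum_{n=1}^N\langle\mu_n^\sigma,Q_n^t-V_n^t\rangle=\langle r^t,\mu^\sigma\rangle-\langle\rho_1,V_1^t\rangle+\sum_{n=1}^H\big\langle\mu_n^\sigma,(\hat p^{t+1}_{n+1}-p_{n+1})V_{n+1}^t\big\rangle.$$
Subtracting the identities for $\sigma=\pi$ and $\sigma=\pi^t$ yields
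$$\langle r^t,\mu^\pi-\mu^t\rangle\le\sum_{n=1}^N\langle\mu_n^\pi,Q_n^t-V_n^t+N\varepsilon_n^t\rangle+\sum_{n=1}^N\langle\mu_n^t,V_n^t-Q_n^t+N\varepsilon_n^t\rangle.\tag{8}$$
By Hoeffding's lemma, $V_n^t(x)\le\langle\tilde\pi_n^t(\cdot|x),Q_n^t(x,\cdot)\rangle+\tau N^2/2$. Also $\|\tilde\pi_n^t(\cdot|x)-\pi_n^t(\cdot|x)\|_1\le2\bar\alpha$. Hence
$$\langle\mu_n^t,V_n^t-Q_n^t\rangle\le\tau N^2/2+2\bar\alpha N.$$

**Step 3: the gain from mixing.** Fix $(n,x,a)$, and write $\alpha=\alpha_n^t(x)$ and $u=\alpha/(A\pi_n^t(a|x))$. Then
$$\log\frac{\tilde\pi_n^t(a|x)}{\pi_n^t(a|x)}=\log(1-\alpha+u)\ge\log(1-\alpha)+\log(1+u)\ge-2\alpha+\min\{1,u/2\}.$$
Therefore
$$\tau(Q_n^t-V_n^t)=\log\frac{\pi_n^{t+1}}{\tilde\pi_n^t}\le\log\frac{\pi_n^{t+1}}{\pi_n^t}+2\alpha_n^t-G_n^t.$$
Summed over $t$, the logarithms on the right telescope to at most $\log A$.

Insert these bounds in (7) and (8). By (3), the terms $\langle\mu_n^t,\varepsilon_n^t\rangle$ contribute at most $6N^2\sqrt{bXAT}\le34N^2X\sqrt{LAT}$. ∎

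### B.2 Proof of Theorem 4.3

If $\sqrt NXL/T>1/2$, the claim follows from $R_T\le2NT$. Assume otherwise, and work on $\mathcal E$.

With a constant rate $\alpha$ we have $\pi_n^t\ge e^{-2\tau N}\alpha/A\ge\alpha/(2A)$, so the truncation in $G_n^t$ is inactive. With $\beta=\alpha/\tau$, Proposition 4.2 gives
$$R_T\le R^0+3\beta NT+C,\qquad C:=\sum_t\sum_{n=1}^H\Big\langle\mu_n^\pi,\;N\varepsilon_n^t-\frac\beta{2A\pi_n^t}\Big\rangle.\tag{9}$$

**Step 1: one pair at a time.** Fix $n\in[H]$ and $y$ with $w:=\mu_n^\pi(y)>0$. Since $\pi$ is deterministic, there are at most $HX$ such choices. Let $\mathbb E^\pi$ denote expectation over a trajectory of $\pi$ under $p$, with all policies held fixed. Define
$$\omega_t:=\mathbb E^\pi\Big[\prod_{i=1}^HA\pi_i^t(a_i|x_i)\;\Big|\;y_n=y\Big]\in(0,D],\qquad U_t:=\sum_{s\le t}\omega_s.$$
Keeping only the trajectories of $\pi^t$ that agree with $\pi$ up to step $n$ gives $\mu_n^t(y)\ge w\omega_t/D$. Thus $W_n^t(y)\ge wU_t/D$.

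By the AM–GM inequality and then Jensen's inequality,
$$\frac1H\,\mathbb E^\pi\Big[\sum_{i=1}^H\frac1{A\pi_i^t(a_i|x_i)}\;\Big|\;y_n=y\Big]\ge\omega_t^{-1/H}.$$
Multiplied by $w$ and summed over $(n,y)$, the left side becomes $\sum_{i\le H}\langle\mu_i^\pi,1/(A\pi_i^t)\rangle$. Consequently
$$C\le\sum_{(n,y)}\sum_t\Big(N\sqrt{\frac{bDw}{U_t}}-\frac{\beta w}{2\omega_t^{1/H}}\Big)\le\frac{N^2bD}{2\beta}\sum_{(n,y)}\sum_t\frac{\omega_t^{1/H}}{U_t},\tag{10}$$
where the last step maximizes a quadratic in $\sqrt w$.

**Step 2: summing over episodes.** Since $\omega_1=1$ and $U_T\le DT$,
$$\sum_t\omega_t/U_t\le1+\log(DT)\le HL.$$
Mixing does not decrease the smallest action probability at a state, and step 4 multiplies each probability by at least $e^{-2\tau N}$. Hence $\omega_t\ge e^{-2\tau N^2(t-1)}$, and so $U_t\ge e^{-1}\min\{t,1/(2\tau N^2)\}$. With $\tau T=1/(4N\vartheta)$ and $\vartheta\le1$, this gives
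$$\sum_t1/U_t\le e(L+2N^2\tau T)\le3NL/\vartheta.$$
By Hölder's inequality,
$$\sum_t\frac{\omega_t^{1/H}}{U_t}\le\Big(\sum_t\frac{\omega_t}{U_t}\Big)^{1/H}\Big(\sum_t\frac1{U_t}\Big)^{1-1/H}\le3NL\,\vartheta^{-(H-1)/H}.$$
Since $D\vartheta^{-(H-1)/H}=T\vartheta^2$, (10) yields $C\le48N^4X^2L^2T\vartheta^2/\beta$.

**Conclusion.** Our parameters give $\beta=4N^{3/2}XL\vartheta$. Thus $C$ and $3\beta NT$ are each at most $12N^{5/2}XLB$. As $B\ge\sqrt{AT}$, we have $R^0\le39N^2XLB\le28N^{5/2}XLB$. ∎

### B.3 Proof of Proposition 4.4

If the minimum defining $\alpha$ equals $1/2$, use $R_T\le2NT$. Otherwise start from (9), now with $\beta=2NXL\sqrt{A/(\kappa T)}$.

The assumption gives $\pi_n^t(a|x)\le X\mu_n^t(x,a)/\kappa$ for $n\in[H]$. Therefore, pointwise on $\mathcal E$,
$$N\varepsilon_n^t-\frac\beta{2A\pi_n^t}\le\frac{N^2(\varepsilon_n^t)^2A\pi_n^t}{2\beta}\le\frac{N^2AXb}{2\beta\kappa}\cdot\frac{\mu_n^t}{W_n^t}.$$
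By (3), $C\le16N^3X^2AL^2/(\beta\kappa)$. In units of $N^2XL\sqrt{AT/\kappa}$, the terms $R^0$, $3\beta NT$ and $C$ are at most $39$, $6$ and $8$. ∎

## Appendix C. Proofs of Section 5: lower bound

### C.1 Proof of Lemma 5.2

We use the classical Lyapunov function argument for transience. For $z\in\mathbb Z^8$, let $h:=|z|^2+2$ and $\phi(z):=1/h$. If $\xi$ is uniform on $\mathcal Z$, then
$$\mathbb E\phi(z+\xi)=\frac1{h+1}+\frac18\sum_{i=1}^8\frac{4z_i^2}{(h+1)\big((h+1)^2-4z_i^2\big)}.$$
We have $(h+1)^2-4z_i^2\ge h^2-2h+9>h|z|^2$. Since $h\ge2$, it follows that
$$\mathbb E\phi(z+\xi)\le\frac1{h+1}+\frac1{2h(h+1)}\le\phi(z)-\frac{\phi(z)^2}3.$$
So $\phi(S_k)$ is a supermartingale. By Jensen's inequality, $a_k:=\mathbb E\phi(S_k)$ satisfies $a_{k+1}\le a_k-a_k^2/3$. Thus $1/a_{k+1}\ge1/a_k+1/3$, and $a_k\le3/k$. Ville's inequality gives, for all $r\ge0$,
$$\mathbb P(\exists k\ge j:\ |S_k|\le r)\le(r^2+2)\,a_j.\tag{11}$$

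Let $u:=4\zeta$, so that $u\sqrt K\le1/400$. Since $a_1=1/3$, (11) bounds the probability of ever returning to $0$ by $2/3$.

If $0<|S_k|\le uk$ for some $k\le K$, then $k\ge1/u$. Hence $k\in[j,2j)$ for a power of two $j\in(1/(2u),K]$, and $|S_k|\le2uj$. By (11), this has probability at most
$$\sum_j\big(12u^2j+6/j\big)\le24u^2K+24u<1/12.$$
So $|S_k|>uk$ for all $k\in[K]$ with probability at least $1/4$. By symmetry this event is independent of $S_1$, which equals $\mathbf e_1$ with probability $1/16$. ∎

### C.2 Proof of Lemma 5.3

For $n\in[H]$ there is $\lambda_n\in[0,1]$ such that $r_n^t(x,a)=-\lambda_n$ when $x\in\{\mathsf L,\mathsf C\}$ and $a\ne0$, and $r_n^t=0$ elsewhere. At the last step, $r_N^t(z,a)=(\zeta-\langle\theta,z\rangle)/2$ on $\mathcal Z$ and $r_N^t=0$ elsewhere. Here $\theta$ is the subgradient of the norm at the vector $v$ computed from $\hat\mu_N^t$.

**Step 1: the lock looks unattractive.** Let $k$ and $k'\in\{k,k+1\}$ be the numbers of openings before and after episode $t$, so $k'\le K$.

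If $k=0$, then $v=0$ and $\theta=\mathbf e_1$. If $k\ge1$, every transition along the lock has been observed. Since $\pi^t>0$, the vector $v$ is then a positive multiple of $S_k$, and $\theta=S_k/|S_k|$.

The estimated continuation value of $(\mathsf L,1)$ at step $H$ is $0$ if $k'=0$. Otherwise it is $(\zeta-\langle\theta,S_{k'}\rangle/k')/2$, which is nonpositive in each of the three cases:

- If $k=0$ and $k'=1$, then $\langle\theta,S_1\rangle=1$.
- If $k'=k\ge1$, then $\langle\theta,S_k\rangle/k=|S_k|/k>4\zeta$.
- If $k'=k+1\ge2$, then $2\langle S_k,S_{k+1}\rangle=|S_k|^2+|S_{k+1}|^2-1\ge|S_k|^2$. Hence $\langle\theta,S_{k+1}\rangle/(k+1)\ge|S_k|/(4k)>\zeta$.

**Step 2: the $Q$-functions.** We have $V_n^t(\mathsf S)=0$ for all $n$. A pair that leads to $\mathsf S$ therefore has continuation value $0$, whether or not it has been visited. Backward induction gives $V_n^t(\mathsf L)\le0$ and, for all $n\in[H]$,
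$$Q_n^t(\mathsf C,a)=-\lambda_n\mathbf 1\{a\ne0\},\qquad Q_n^t(\mathsf L,a)=Q_n^t(\mathsf C,a)\ \ (a\ne1),\qquad Q_n^t(\mathsf L,1)\le-\lambda_n.\tag{12}$$

**Step 3: the order is preserved.** Mixing applies one nondecreasing map to all action probabilities at step $n$, so it preserves both properties in $\mathcal C_t$.

At $\mathsf C$, the exponential update sends the probability $w$ of action $0$ to
$$\psi(w):=\frac w{w+(1-w)e^{-\tau_n^t\lambda_n}}.$$
At $\mathsf L$, by (12), it sends $w$ to at least $\psi(w)$. As $\psi$ is increasing, the first property is preserved. The second is preserved because action $1$ has the smallest $Q$-value at $\mathsf L$. ∎

## Appendix D. Proof of Theorem 6.1

If $T<4c_1^2$, the claim follows from $R_T\le2NT\le4Nc_1\sqrt T$. Otherwise put $\eta:=T^{-1/2}$. The truncation in (6) is then inactive, and
$$\frac{\alpha_n^t(x)}\tau=\frac{c_n\eta}{\hat\rho_n^t(x)+\eta}.$$
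Proposition 4.2 applies with $\bar\alpha=c_1\tau$. We work on $\mathcal E$ and set $\varphi_n^t(y):=\eta/(\hat\mu_n^t(y)+\eta)$.

**Step 1: each step pays for the next.** Since $\pi_n^t(a|x)(\hat\rho_n^t(x)+\eta)\le\hat\mu_n^t(x,a)+\eta$ and $c_n\tau\le1$, we have
$$G_n^t/\tau\ge c_n\varphi_n^t/(2A).$$
For $n\in[H]$ and any $y$, we have $\hat\rho_{n+1}^t(x')\ge\hat p^t_{n+1}(x'|y)\hat\mu_n^t(y)$. Replacing $p$ by $\hat p^t$ therefore gives
$$\sum_{x'}\frac{p_{n+1}(x'|y)\,\eta}{\hat\rho_{n+1}^t(x')+\eta}\le\varepsilon_n^t(y)+X\varphi_n^t(y).$$
Thus $\langle\mu_{n+1}^\pi,2\alpha_{n+1}^t/\tau\rangle\le2c_{n+1}\langle\mu_n^\pi,\varepsilon_n^t+X\varphi_n^t\rangle$.

We charge this cost to step $n$ and discard $-G_N^t$. Since $c_n=32XAc_{n+1}$ and $c_{n+1}\ge N$, the function integrated against $\mu_n^\pi$, for $n\in[H]$, is at most
$$(N+2c_{n+1})\varepsilon_n^t-14Xc_{n+1}\varphi_n^t\le3c_{n+1}(\varepsilon_n^t-4\varphi_n^t)\le\frac{3c_{n+1}}{8\eta}(\varepsilon_n^t)^2\hat\mu_n^t.\tag{13}$$
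To check the last inequality, first suppose $\hat\mu_n^t\le\eta$. Then $4\varphi_n^t\ge2\ge\varepsilon_n^t$. Otherwise $4\varphi_n^t\ge2\eta/\hat\mu_n^t$, and AM–GM applies.

Only the mixing cost at step 1 remains uncharged. By (3), it is at most
$$\sum_t\langle\rho_1,2\alpha_1^t/\tau\rangle\le2c_1\sum_t\big(X\eta+\langle\mu_0,\varepsilon_0^t\rangle\big)\le2c_1\big(X\sqrt T+2\sqrt{bXAT}\big).\tag{14}$$

**Step 2: estimated and true distributions.** We use the matrices of Appendix B.1. Define $\nu_0:=0$ and
$$\nu_n:=\nu_{n-1}\hat P_n+2^{n-1}\mu_{n-1}^t(\hat P_n-2P_n)_+,$$
with the positive part taken entrywise. By induction, $\hat\mu_n^t\le2^n\mu_n^t+\nu_n$ and $\|\nu_n\|_1\le2^n\sum_{i<n}\langle\mu_i^t,d_i^t\rangle$. Lemma 4.1, inequality (3) and the bound $\varepsilon_n^t\le2$ then give, for every $y$,
$$\sum_t\varepsilon_n^t(y)^2\hat\mu_n^t(y)\le2^n(bL+4NXAbL)\le5\cdot2^nNXAbL.$$

**Conclusion.** Since $2^nc_{n+1}\le c_1$, the terms (13) sum to at most $64c_1N^2X^2AL^2\sqrt T$. The terms $R^0$, $2\bar\alpha N^2T$ and (14) together are at most $11c_1N^2X^2AL^2\sqrt T$. Finally,
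$$75c_1N^2X^2A\le3N^3X(32XA)^N.\qquad∎$$
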